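# The Exact Price of Speed-up When Materializing General Factors for Variable Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable Elimination answers queries over a Bayesian network by computing intermediate tables, called factors. Aslay, Ciaperoni, Gionis and Mathioudakis showed that, for a fixed elimination order, the best $k$ summation-only factors to materialize for a workload can be found in polynomial time. They expected the extension to general factors to be routine. We determine how far this extension can go when a stored factor may also be reused through selection and summation, at the cost of one scan. Suppose that some $k$ factors from an explicit list speed up the workload $S$ times, and let $1<s<S$. We give a deterministic polynomial-time algorithm that achieves speed-up $s$ with $\lceil\beta^*k\rceil$ factors, where
$$\beta^*=\frac{\ln s}{1-s/S}.$$
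For every fixed $s$ and $S$, we prove that achieving it with any smaller constant multiple of $k$ is NP-hard, even on networks that are trees of depth two. As a limiting case, the best polynomial-time approximation ratio for the benefit is exactly $1/2$, unless P = NP.

## I. Introduction

A Bayesian network is usually learned once and queried many times, so it pays to store computations that queries have in common. Aslay et al. [1] formalized this idea for Variable Elimination. Given an elimination order, a workload and a budget $k$, they choose $k$ factors that maximize the expected savings, or *benefit*. They solve the problem exactly by dynamic programming, and they show that the benefit is submodular, so that the greedy algorithm has ratio $1-1/e$.

Their factors are of a restricted kind: every variable processed so far has been summed out. Such a factor is of no use to a query that mentions one of these variables, and in their experiments the savings fall as queries grow. The natural remedy is to store *general* factors, in which variables may also be bound or left free. They leave this to future work, as a "straightforward but somewhat tedious extension."

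Which of their guarantees survive? The answer depends on a new feature of general factors. A table in which a variable is free also serves queries that bind that variable or sum it out, provided that they pay to scan the table. A query may then have a choice between one large table high in the elimination tree and many small tables below it. The small tables help only when enough of them are present to beat the large one, and so the benefit is no longer submodular.

We determine the consequences exactly. For $1<s<S$, define
$$\beta^*(S,s)=\frac{\ln s}{1-s/S}.$$
For a fixed elimination order and an explicit list of candidate factors, we prove the following.

- **An algorithm.** If $k$ candidates achieve speed-up $S$, then $\lceil\beta^*k\rceil$ candidates that achieve speed-up $s$ can be found in deterministic polynomial time. (Section IV)
- **A matching lower bound**, which is the main result. When a scan costs the size of the table, the same task with $\beta k$ candidates is NP-hard for every constant $\beta<\beta^*$. This holds on trees of depth two, with polynomially large domains, in each of two settings. In the first, queries have bounded size and no evidence, and the candidates are the intermediate results of the workload. In the second, the network has a bounded number of variables and every general factor is a candidate. (Section V)
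- **The approximation threshold.** With $\beta k$ factors, the largest fraction of the optimal $k$-factor benefit that can be guaranteed in polynomial time is $\beta/(1+\beta)$, unless P = NP. For $\beta=1$ this is $1/2$. (Section V)
- **Hardness without scans.** If a factor may be reused only by queries that match it exactly, the greedy guarantee survives, but exact optimization is NP-hard. (Section VI)

For example, suppose that $k$ factors save 99% of the cost, so that $S=100$, and that we ask for $s=90$. For summation-only factors, the algorithm of [1] needs no extra budget. For a submodular benefit, the greedy algorithm would need about $6.8k$ factors. For general factors, about $45k$ are sufficient, and in the worst case a polynomial-time algorithm needs that many unless P = NP.

## II. Related work

The setting is that of Aslay et al. [1]. The same authors later studied materialization for junction trees [2], where they prove NP-hardness under a space budget by reductions from knapsack problems. They mention an objective that charges for the size of a reused table, and set it aside partly because it is less tractable. Neither paper proves hardness of approximation.

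The closest earlier work concerns view selection. Harinarayan et al. [3] introduced the cost model in which answering a query from a view costs the size of that view. In their data cubes each query reads a single view, and the greedy algorithm has ratio $1-1/e$. Karloff and Mihail [4] showed that minimizing the response time over general partial orders is very hard to approximate, even with extra views. Gupta [5] gave polynomial-time heuristics with guarantees for AND view graphs and for OR view graphs, and extended the heuristic to their combination. Our problem has both kinds of structure. Kathuria and Sudarshan [6] obtain guarantees for multi-query optimization by assuming submodularity. Jindal et al. [7] select subexpressions through an integer program that forbids overlapping reuse, and our linear program is of the same type. To the best of our knowledge, the trade-off $\beta^*$ does not appear in this literature.

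Several of our tools are borrowed. The algorithm uses pipage rounding [8], [9], applied here to a function that is not submodular. Its analysis generalizes the argument behind Alaei's magician [10] and online contention resolution for a single item [11]. The lower bound combines Feige's partition gadget [12] with a composition of Label Cover and an expander, as in Moshkovitz's fortification [13]. It sets a sure small saving against an uncertain large one, as does the tight example for the prophet inequality [14].

## III. Setting and problem statement

We first recall the framework of [1] and then extend it to general factors. For a set $A$ of discrete variables, $\|A\|$ denotes the product of their domain sizes. We write $[d]=\{1,\dots,d\}$ and $x^+=\max\{x,0\}$.

**Queries.** A query $q=\Pr(X_q,Y_q=\mathbf y_q)$ gives every variable a *status*: it is free (in $X_q$), bound to a specified value (in $Y_q$), or summed out. A *workload* is an explicit list of queries with rational probabilities $\Pr(q)$.

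**Elimination tree.** Variable Elimination processes the variables in a fixed order. At each variable it joins the current tables that contain it, and then sums, selects or does nothing, according to the status of the variable. For a connected network this defines a tree $T$ with root $r$. Its leaves are the conditional probability tables, and we identify its internal nodes with the variables.

Let $X_u$ be the set of variables in the subtree of $u$. Let $\partial u$ be the set of variables outside $X_u$ that occur in the leaves of that subtree. As in [1], the cost of a step is proportional to the size of its join, and we take the constant to be one. The *partial cost* and the *total cost* of $u$ for query $q$ are
$$c_q(u)=\|\{u\}\cup\partial u\cup(X_q\cap X_u)\|,\qquad b_q(u)=\sum_{x\in X_u}c_q(x).$$
Tables are dense arrays, so costs do not depend on their entries.

**Materialization of general factors.** The following definitions are our extension of those in [1]. Scans are priced as in [3].

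**Definition 1 (General factor).** A general factor $t$ consists of an internal node $u_t$ and a status for each variable of $X_{u_t}$. It stands for the table computed at $u_t$ under these statuses. If $F_t$ is its set of free variables, its size is $|t|=\|\partial u_t\cup F_t\|$.

**Definition 2 (Serving).** Factor $t$ *serves* query $q$ if every variable of $X_{u_t}\setminus F_t$ has the same status in $t$ and in $q$. It *matches* $q$ if this holds for all of $X_{u_t}$. The *read cost* of a serving factor is $0$ if it matches $q$, and $|t|$ otherwise.

If $t$ serves $q$, then one pass over $t$ produces the table that $q$ needs at $u_t$.

**Definition 3 (Cost, benefit, speed-up).** Let $R$ be a set of factors. A *plan* for $q$ is a set $J\subseteq R$ of factors that serve $q$ and whose sets $X_{u_t}$ are pairwise disjoint. The plan pays the read costs of its members, and it pays $c_q(u)$ for every $u\notin\bigcup_{t\in J}X_{u_t}$. Let $C(R)$ be the expected cost of the cheapest plan, and let $C_0=C(\emptyset)$. The *benefit* of $R$ is $B(R)=C_0-C(R)$. We say that $R$ *achieves speed-up* $s$ if $C(R)\le C_0/s$.

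For summation-only factors, serving and matching coincide, and $B$ is the benefit of [1].

**Problem 1.** Given a Bayesian network, an elimination order, a workload, a list $\mathcal F$ of candidate factors and an integer $k$, select at most $k$ candidates so as to maximize $B$.

The natural choice for $\mathcal F$ is the set of *intermediate factors* of the workload, that is, the factors that match at least one of its queries. There is at most one for each pair of a query and a node.

**Gains.** The *gain* $g_q(t)$ is the positive part of $b_q(u_t)$ minus the read cost if $t$ serves $q$, and is $0$ otherwise. Thus
$$0\le g_q(t)\le b_q(u_t).\tag{1}$$
Order the candidates at each node arbitrarily. Write $t'\succ t$ if $u_{t'}$ is a proper ancestor of $u_t$, or if the nodes coincide and $t'$ comes first. This makes $\mathcal F$ a forest, and Definition 3 gives
$$B(R)=\sum_q\Pr(q)\max_{\text{antichains }J\subseteq R}\ \sum_{t\in J}g_q(t).\tag{2}$$

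To see why submodularity can fail, take two incomparable factors $t_1,t_2$ below a factor $t_0$, all three with gain $1$. Adding $t_1$ to $\{t_0\}$ gains nothing, whereas adding it to $\{t_0,t_2\}$ gains $1$.

## IV. Algorithm

We proceed in three steps. We extend the benefit to fractional solutions, compare this extension with a linear program, and show that it can be rounded without loss. Only (1) and (2) are used, so this section applies to any nonnegative read costs given with the input.

**Fractional benefit.** For $x\in[0,1]^{\mathcal F}$, define bottom-up in the forest
$$\hat P_q^t(x)=\sum_{t'\text{ child of }t}P_q^{t'}(x),\qquad P_q^t(x)=x_t\,g_q(t)+(1-x_t)\,\hat P_q^t(x).$$
Let $P_q$ be the sum of $P_q^t$ over the roots of the forest. Expanding the recursion gives
$$P_q(x)=\sum_t g_q(t)\,x_t\prod_{t'\succ t}(1-x_{t'}).\tag{3}$$
The *fractional benefit* of $p\in[0,1]^{\mathcal F}$ is
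$$\Phi(p)=\sum_q\Pr(q)\max_{0\le x\le p}P_q(x).$$

**Lemma 1.** For each $q$, a maximizer is obtained bottom-up by setting $x_t=p_t$ if $g_q(t)\ge\hat P_q^t(x)$, and $x_t=0$ otherwise. The function $\Phi$ is non-decreasing and computable in polynomial time, and $\Phi(\mathbf 1_R)=B(R)$ for all $R\subseteq\mathcal F$.

*Proof.* The value $P_q^t$ is affine in $x_t$. It is non-decreasing in the values of the children of $t$, which depend on disjoint sets of coordinates. The form of the maximizer follows by induction, and it gives a polynomial-time evaluation. Monotonicity is immediate from the definition.

For $p=\mathbf 1_R$, this maximizer is the indicator of a subset of $R$. By (3), $P_q(\mathbf 1_J)$ is the total gain of the topmost members of $J$. These form an antichain, and every antichain in $R$ arises in this way. Now apply (2). ∎

**Linear relaxation.** Consider the program
$$
\begin{aligned}
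\text{maximize}\quad&\sum_q\Pr(q)\sum_t g_q(t)\,z_{q,t}\\
\text{subject to}\quad&\sum_t y_t\le k,\\
&0\le z_{q,t}\le y_t\le1,\quad \sum_{t'\succeq t}z_{q,t'}\le1\quad\text{for all }q,t.
\end{aligned}\tag{4}
$$
Let $(y,z)$ be an optimal solution, with value $\Lambda$. By (2), $\Lambda\ge B(R)$ whenever $|R|\le k$.

**Lemma 2.** Let $\beta>0$ and $p_t=\min\{1,\beta y_t\}$. For every $\zeta\in[0,1]$,
$$C_0-\Phi(p)\le\frac{e^{-\beta\zeta}\,C_0+\beta\,(C_0-\Lambda)}{1+\beta(1-\zeta)}.$$

*Proof.* Put $\rho=\beta/(1+\beta(1-\zeta))$, and define
$$A(m)=\begin{cases}\rho m,&0\le m\le1-\zeta,\\ 1-(\rho/\beta)\,e^{-\beta(m-1+\zeta)},&1-\zeta\le m\le1.\end{cases}$$
The two expressions agree at $1-\zeta$. The function $A$ is increasing and less than $1$, and its derivative is $\min\{\rho,\beta(1-A)\}$.

Fix $q$. Write $z_t=z_{q,t}$ and $m_t=\sum_{t'\succ t}z_{t'}$, so that $m_t+z_t\le1$. Set
$$x_t=\frac{A(m_t+z_t)-A(m_t)}{1-A(m_t)}.$$
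Then $0\le x_t\le1$. The bound $A'\le\beta(1-A)$ gives $x_t\le\beta z_t\le\beta y_t$, so $x\le p$. The product $\prod_{t'\succ t}(1-x_{t'})$ telescopes to $1-A(m_t)$. Hence (3) becomes
$$P_q(x)=\sum_t g_q(t)\,(\rho z_t-\lambda_t),\qquad\text{where }\lambda_t=\rho z_t-A(m_t+z_t)+A(m_t).$$

Since $A'\le\rho$, the function $\rho m-A(m)$ is non-decreasing, and in particular $\lambda_t\ge0$. By (1),
$$\sum_t g_q(t)\lambda_t\le\sum_u c_q(u)\sum_{t:\,u\in X_{u_t}}\lambda_t.$$
The candidates in the inner sum, if there are any, form a path that starts at a root of the forest. That sum therefore telescopes to $\rho m-A(m)$ for some $m\in[0,1]$, which is at most $\rho-A(1)$.

Averaging over $q$, we obtain $\Phi(p)\ge\rho\Lambda-(\rho-A(1))C_0$. Substituting $1-A(1)=(\rho/\beta)e^{-\beta\zeta}$ gives the claim. ∎

**Rounding.** Although $B$ is not submodular, mass can be moved between two coordinates without decreasing $\Phi$.

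**Lemma 3.** Suppose that $0<p_t,p_{t'}<1$ for two candidates $t\ne t'$. Let $p(\xi)$ be obtained by adding $\xi$ to $p_t$ and subtracting $\xi$ from $p_{t'}$. At one of the two endpoints of the interval $\{\xi:p(\xi)\in[0,1]^{\mathcal F}\}$, we have $\Phi(p(\xi))\ge\Phi(p)$.

*Proof.* For each $q$, let $a_q\in\{0,1\}^{\mathcal F}$ indicate the candidates for which the test in Lemma 1 succeeds at $p$. The maximizer is then the coordinatewise product $a_q\circ p$. Keeping the $a_q$ fixed, put
$$\psi(\xi)=\sum_q\Pr(q)\,P_q(a_q\circ p(\xi)).$$
We have $\psi(\xi)\le\Phi(p(\xi))$, with equality at $0$. It is therefore enough to show that $\psi$ is convex.

Since $P_q$ is multilinear, $\psi$ has degree at most two. The coefficient of $\xi^2$ is
$$-\sum_q\Pr(q)\,a_{q,t}\,a_{q,t'}\,\frac{\partial^2P_q}{\partial x_t\,\partial x_{t'}}(a_q\circ p).$$
The recursion gives
$$\frac{\partial P_q}{\partial x_t}=\big(g_q(t)-\hat P_q^t(x)\big)\prod_{t''\succ t}(1-x_{t''}).$$
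If $t$ and $t'$ are incomparable, this expression does not involve $x_{t'}$, and the coefficient is zero. Otherwise we may assume that $t'\succ t$. Then $x_{t'}$ occurs only in the product, and the first factor is nonnegative at $a_q\circ p$ whenever $a_{q,t}=1$. For such $q$ the mixed derivative is nonpositive, so the coefficient is nonnegative. ∎

**Algorithm 1.** The input is an instance of Problem 1 and an integer budget $k'\ge1$.

1. Solve (4), and set $p_t=\min\{1,(k'/k)\,y_t\}$.
2. While $p$ has two fractional coordinates, move to the endpoint in Lemma 3 with the larger value of $\Phi$.
3. Return $R=\{t:p_t>0\}$.

**Theorem 1.** Algorithm 1 runs in deterministic polynomial time and returns a set $R$ of at most $k'$ candidates. Let $\beta=k'/k$, and let $R^*$ be any set of at most $k$ candidates.

(i) If $R^*$ achieves speed-up $S$, $1<s<S$, and $\beta\ge\beta^*(S,s)$, then $R$ achieves speed-up $s$.

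(ii) $B(R)\ge\frac{\beta}{1+\beta}B(R^*)$.

*Proof.* Each iteration makes another coordinate integral. It preserves the sum of the coordinates, which is at most $k'$, and it preserves their common denominator. The running time is therefore polynomial. At most one fractional coordinate remains, and since $k'$ is an integer, rounding it up leaves $|R|\le k'$.

By Lemmas 1 and 3, $B(R)$ is at least the initial value of $\Phi$. So $C(R)$ is at most the right-hand side in Lemma 2, for every $\zeta$.

For (i), take $\zeta=1-s/S$. Then $e^{-\beta\zeta}\le1/s$ and $C_0-\Lambda\le C_0/S=(1-\zeta)C_0/s$, which gives $C(R)\le C_0/s$. For (ii), take $\zeta=0$. ∎

## V. Lower bound

We now show that Theorem 1 is optimal for all $s$ and $S$. In the hard instances, almost all the cost of a query lies in $d$ equal branches below the root. A few large tables at the root reduce this cost to a fraction $\mu$, slightly above $1/s$. Many small tables can each remove the cost of one branch for some of the queries.

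A good solution coordinates the small tables so that a fraction $\zeta$ of the queries is served in every branch. The remaining queries use the large tables, and the relative cost is about $(1-\zeta)\mu$. Without coordination, almost every query is left with roughly a fraction $\mu$ or more of its branches, and the small tables add almost nothing.

Section V-A shows that coordination is NP-hard. Section V-B realizes this situation with actual table sizes, and Section V-C completes the proof.

**Parameters.** Fix $1<s<S$ and $0<\beta<\beta^*(S,s)$. We choose the following constants, in this order.

1. Rationals $\zeta\in(1-s/S,\,1)$ and $\gamma>\beta$ with $\gamma\zeta<\ln s$. They exist because $\beta(1-s/S)<\ln s$.
2. A rational $\mu$ with $1/s<\mu<e^{-\gamma\zeta}$ and $(1-\zeta)\mu<1/S$. Any $\mu$ slightly above $1/s$ will do.
3. A rational $\eta\in(0,1)$ small enough that
$$\frac{(1-\zeta)\mu+3\eta}{1-\eta}\le\frac1S,\qquad\frac{(1-\eta)(\mu-3\eta)}{1+2\eta}>\frac1s.\tag{5}$$
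4. Integers $2\le M<M'$ with $M/M'=\zeta$, large enough that $(1-1/M')^{\gamma M}\ge\mu$. The left-hand side tends to $e^{-\gamma\zeta}$.
5. $L=\lceil3\gamma M/\eta\rceil$.
6. An integer $d\ge3L$ with $2L/\sqrt d\le\eta/3$, $\ 2d\,2^{-d}\le\eta$, and $\beta(dM+L)\le\gamma dM$.
7. $\delta=\eta/(6(dML)^2)$.

### A. Hardness of coordination

A *Label Cover* instance consists of a biregular bipartite multigraph $(V,W,E)$, alphabets $\Sigma_V$ and $\Sigma_W$, and a map $\pi_e:\Sigma_W\to\Sigma_V$ for each edge. A labeling satisfies $e=(v,w)$ if $\pi_e$ sends the label of $w$ to the label of $v$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We write $w\sim v$ for the other endpoint of a uniformly random edge at $v$.

We use two published results.

- For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$, on instances whose degrees and alphabet sizes depend only on $\delta$ [15], [16], [12].
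- For every $\delta>0$ there is a $\Delta$ such that, for every $n$, one can construct in polynomial time a $\Delta$-regular multigraph on $n$ vertices whose walk matrix has all nontrivial eigenvalues in $[-\delta,\delta]$ (see [17]).

**Lemma 4.** It is NP-hard to distinguish value $1$ from value at most $\delta$ on Label Cover instances that have constant degrees and alphabet sizes, have $|W|=n$ and $|V|=Ln$, and satisfy:

(a) $\mathrm E_v\big(\mathrm E_{w\sim v}f(w)-\mathrm Ef\big)^2\le\delta^2\,\mathrm Ef^2$ for all $f:W\to\mathbb R$;

(b) $\Pr_{w\sim v}[w=w_0]\le2\delta$ for all $v\in V$ and $w_0\in W$.

*Proof.* Start with a hard instance whose degrees are $d_V$ and $d_W$. Replace each vertex of $V$ by $Ld_V$ copies and each vertex of $W$ by $d_W$ copies. Replace each edge by all edges between the copies of its endpoints. The value is unchanged, as one sees by choosing a random copy of each vertex. The sides now have sizes $Ln$ and $n$, and we may assume that $n\ge1/\delta$.

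Place an expander with walk matrix $\mathbf A$ on $W$. A new label of $w$ is a tuple $a=(a_1,\dots,a_\Delta)$ of old labels. Whenever $w'$ is the $j$-th neighbor of $w$ and $e=(v,w')$ is an old edge, create a new edge $(v,w)$ with the map $a\mapsto\pi_e(a_j)$. The new edges form a biregular multigraph.

A perfect old labeling gives a perfect new one. Conversely, given a new labeling, choose for each $w'$ a random pair $(w,j)$ among the $\Delta$ pairs that point to it, and give $w'$ the $j$-th entry of the label of $w$. In expectation, this satisfies the same fraction of old edges as the new labeling does of new edges.

Finally, a new step from $v$ is an old step followed by a step of $\mathbf A$. By Jensen's inequality, the left-hand side of (a) is at most $\mathrm E(\mathbf Af-\mathrm Ef)^2\le\delta^2\,\mathrm Ef^2$. Every entry of $\mathbf A$ is at most $1/n+\delta$, which gives (b). ∎

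**Tests and items.** Fix an instance from Lemma 4. A *test at $v$* is a tuple
$$\tau=\big(v,\ h,\ (e_{ij})_{i\in[d],\,j\in[M]}\big),$$
where $h:\Sigma_V\to[M']$ is a function and each $e_{ij}=(v,w_{ij})$ is an edge at $v$. The number $N_0$ of tests at a vertex is a constant. All degrees in $V$ are at least two by (b), so $N_0\ge d$. There are $N=LnN_0$ tests in all. In a uniformly random test, $v$ is uniform, and given $v$, the function $h$ and the edges are independent and uniform.

We call $i\in[d]$ a *position*. An *item of position $i$* is a tuple $(i,j,w,a)$ with $j\in[M]$, $w\in W$ and $a\in\Sigma_W$. It *covers* the test $\tau$ if
$$w_{ij}=w\quad\text{and}\quad h(\pi_{e_{ij}}(a))=j.$$
For a set $I$ of items, let $f_I(\tau)$ be the fraction of positions in which no item of $I$ covers $\tau$.

**Lemma 5.** If the instance has value $1$, then some set $I$ of $dMn$ items has $f_I(\tau)=0$ for a fraction $\zeta$ of the tests. If it has value at most $\delta$, then every set $I$ of at most $\gamma dMn$ items satisfies
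$$\mathrm E_\tau\,(\mu-f_I(\tau))^+\le\eta.$$

*Proof.* Given a perfect labeling, take all items $(i,j,w,a)$ in which $a$ is the label of $w$. With probability $M/M'=\zeta$, the function $h$ sends the label of $v$ to some $j\in[M]$. In that case the test is covered in every position.

Now suppose that the value is at most $\delta$. Define the lists $I_{ij}(w)=\{a:(i,j,w,a)\in I\}$.

*Long lists.* At most $\gamma dMn/L$ lists have more than $L$ elements. Each $w_{ij}$ is uniform, so emptying these lists increases $f_I$ by at most $\gamma M/L\le\eta/3$ in expectation. It remains to prove the bound $2\eta/3$ when all lists have at most $L$ elements.

*Collisions.* Let $\Pi_{ij}=\pi_{e_{ij}}(I_{ij}(w_{ij}))$, and fix $(i,j)\ne(i',j')$. Label each $w$ by a random member of $I_{ij}(w)$. Label each $v$ by choosing a random edge $e'=(v,w')$ and applying $\pi_{e'}$ to a random member of $I_{i'j'}(w')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\Pr[\Pi_{ij}\cap\Pi_{i'j'}\ne\emptyset]/L^2$, and it is at most $\delta$. So the sets $\Pi_{ij}$ are pairwise disjoint, except with probability at most $(dML)^2\delta$.

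*Concentration over $h$.* Condition on $v$ and on edges for which the sets are disjoint. The positions are then uncovered independently, position $i$ with probability $(1-1/M')^{\sum_j|\Pi_{ij}|}$. Put
$$\varphi(x)=(1-1/M')^{Mx},\qquad\bar\ell=\frac1{dM}\sum_{i,j}|I_{ij}(w_{ij})|.$$
On $[0,\infty)$, the function $\varphi$ is convex and decreasing, with Lipschitz constant at most $M/(M'-1)\le1$. Also $\varphi(\gamma)\ge\mu$. Hence
$$\mathrm E_hf_I\ge\varphi(\bar\ell)\ge\mu-(\bar\ell-\gamma)^+.$$
The variance of $f_I$ over $h$ is at most $1/d$, and therefore
$$\mathrm E_h(\mu-f_I)^+\le(\bar\ell-\gamma)^++1/\sqrt d.$$

*Concentration of $\bar\ell$.* We have $\mathrm E\bar\ell\le\gamma$. Given $v$, the variance of $\bar\ell$ is at most $L^2/d$. Its mean given $v$ is $\mathrm E_{w\sim v}\,\ell(w)$, where $\ell(w)=\frac1{dM}\sum_{i,j}|I_{ij}(w)|\le L$. By Lemma 4(a), this conditional mean has variance at most $\delta^2L^2$. Thus $\mathrm E(\bar\ell-\gamma)^+\le L/\sqrt d+L\delta$.

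The last three steps give a total of at most $2L/\sqrt d+2(dML)^2\delta\le2\eta/3$. ∎

### B. Realization by Bayesian networks

Tests will become queries, and items will become factors. The network brings further candidates with it, and we must make sure that none of them offers a shortcut. The next definition collects what is needed.

**Definition 4 (Realization).** A network, an order, a workload and a candidate list *realize* the tests if the internal children of the root $r$ are $u_1,\dots,u_d$, and the following conditions hold for some number $H$.

**(R1)** The tests are queries of the workload, all with the same probability. For each test $\tau$, we have $c_\tau(u_i)=H$ for all $i$, and the other partial costs sum to at most $\eta dH$. The remaining queries have total probability at most $\eta$ and contribute at most $\eta dH$ to $C_0$.

**(R2)** For each item of position $i$, some candidate at $u_i$ of size at most $\eta H$ serves all tests that the item covers. For each $v\in V$, some candidate at $r$ of size at most $\mu dH$ serves all tests at $v$.

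**(R3)** Every candidate at $r$ or at some $u_i$ is of at least one of three kinds.

- *Item-like:* it is at $u_i$, and a single item of position $i$ covers all tests that it serves.
- *Slow:* for each test that it serves, its read cost is at least $H$ if it is at $u_i$, and at least $(\mu-\eta)dH$ if it is at $r$.
- *Rare:* the fraction of tests that it serves is at most $1/(Ln)$ if it is at $u_i$, and at most $1/(dLn)$ if it is at $r$.

Since $N\ge dLn$, a candidate that serves at most one test is rare.

Both networks below are trees of depth two, directed away from the root. The root $r$ has $D$ values, and each of its children $u_1,\dots,u_d$ has $G$ values. We eliminate children before parents. The internal nodes of the elimination tree then form the same tree, $\partial r$ is empty, and for $u\ne r$ the set $\partial u$ consists of the parent of $u$.

**Lemma 6.** One can construct in polynomial time a realization in which no query has bound variables, every query has a bounded number of free variables, and the candidates are the intermediate factors of the workload.

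*Proof.* Give $u_i$ a binary child $x_{i,\tau}$ for every test $\tau$, and set
$$G=\lceil2^{dN_0}/(2d\mu)\rceil,\qquad D=\lceil2N/\eta\rceil,\qquad H=2GD.$$
Then $G\ge2^d/(2d)\ge1/\eta$, and
$$(\mu-\eta)\,dH\le\mu dH-2dD\le2^{dN_0}D\le\mu dH.\tag{6}$$

The workload has three types of queries, which we specify by their free variables.

- For a test $\tau$, the variables $x_{1,\tau},\dots,x_{d,\tau}$.
- For an item of position $i$, all $x_{i,\tau}$ such that the item covers $\tau$. There are at most $N/n=LN_0$ of them.
- For a vertex $v$, the variable $r$ and the $dN_0$ variables $x_{i,\tau}$ with $\tau$ at $v$.

Queries of the last two types share a total probability of $\eta\,2^{-dN_0-1}$ equally. The tests share the rest equally.

*(R1).* A test has $c_\tau(u_i)=2GD=H$. The binary variables cost $2GdN\le\eta dH/2$ in total. By (6), the root costs $2^dD\le2^{-d}dH\le\eta dH/2$. Any other query costs at most $2^{dN_0}$ times as much as a test, and hence at most $2^{dN_0+1}dH$. These queries therefore contribute at most $\eta dH$ to $C_0$.

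*(R2).* The query of an item of position $i$ yields a factor at $u_i$ that serves exactly the tests covered by the item. By (6), its size is at most
$$2^{LN_0}D\le d\,2^{(L-d)N_0}H\le d\,2^{-d}H\le\eta H.$$
The query of $v$ yields a factor at $r$ of size $2^{dN_0}D\le\mu dH$, which serves all tests at $v$.

*(R3).* At $u_i$, the factor of an item of position $i$ is item-like. The factor of any other item serves no test, the factor of a test serves one test, and the factor of a vertex serves $N_0=N/(Ln)$ tests. All of these are rare. At $r$, the factor of a test or of an item serves at most one test. The factor of a vertex matches no test, so it is slow by (6). ∎

Lemma 6 involves no selections, so it does not depend on how they are priced. The next lemma shows that the difficulty remains when every factor may be stored.

**Lemma 7.** For all sufficiently large $n$, one can construct in polynomial time a realization in which the network has a bounded number of variables and every general factor is a candidate.

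*Proof.* Give $u_i$ a child $y_{i,j,a}$ for each $j\in[M]$ and $a\in\Sigma_W$, so that it has $m=M|\Sigma_W|$ children. The domain of each child is the disjoint union of $W$ and the set of tests, and has size $\nu=n+N$. Set
$$G=\nu^m,\qquad D=\lceil\nu^{(d-1)m}/(d\mu)\rceil,\qquad H=GD.$$
Since $d\ge3$, we have $D\ge\nu^{2m}/d$. For large $n$, it follows that $D\ge\nu^m\ge|V|$ and
$$(\mu-\eta)\,dH\le\mu dH-dG\le\nu^{dm}\le\mu dH.\tag{7}$$
We regard $V$ as a subset of the domain of $r$. The number of variables is constant and the domains have polynomial size, so all general factors can be listed in polynomial time.

The workload is uniform over the tests. Test $\tau$ binds $r$ to $v$ and sums out each $u_i$. It binds $y_{i,j,a}$ to $w_{ij}$ if $h(\pi_{e_{ij}}(a))=j$, and to the value $\tau$ otherwise.

*(R1).* We have $c_\tau(u_i)=GD=H$. The other nodes cost $dm\nu G+D$, which is $o(dH)$ as $n$ grows.

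*(R2).* For the item $(i,j,w,a)$, take the factor at $u_i$ that sums out $u_i$, binds $y_{i,j,a}$ to $w$, and leaves the other children free. It serves the covered tests and has size $D\nu^{m-1}=H/\nu\le\eta H$. For the vertex $v$, take the factor at $r$ that binds $r$ to $v$, sums out each $u_i$, and leaves all $y$-variables free. It serves the tests at $v$ and has size $\nu^{dm}\le\mu dH$.

*(R3).* It is enough to consider a factor that serves at least two tests. Such a factor sums out neither $r$ nor any $y$-variable, and it binds $y$-variables only to values in $W$. If it has a free variable, then it matches no test, so its read cost is its size.

Suppose that the factor is at $u_i$. If it binds some $y_{i,j,a}$ to $w$, it is item-like, with item $(i,j,w,a)$. Otherwise its size is at least $D\nu^m=H$, and it is slow.

Suppose that the factor is at $r$. Consider $d+1$ blocks of variables: the set $\{r\}$ and, for each $i$, the children of $u_i$. Each block has at least $\nu^m$ joint values. If at least $d$ blocks are entirely free, the factor is slow by (7).

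Otherwise, it binds variables in two blocks. It then prescribes some $w_{ij}$, together with either $v$ or some $w_{i'j'}$ with $i'\ne i$. A random test meets the second requirement with probability at most $1/n$. Given $v$ and all edges other than $e_{ij}$, it meets the first with probability at most $2\delta$, by Lemma 4(b). Since $2\delta/n\le1/(dLn)$, the factor is rare. ∎

### C. The threshold

**Theorem 2.** Fix $1<s<S$ and $0<\beta<\beta^*(S,s)$. Given an instance of Problem 1, it is NP-hard to distinguish between the following cases.

- Some set of at most $k$ candidates achieves speed-up $S$.
- No set of at most $\beta k$ candidates achieves speed-up $s$.

This holds for networks that are trees of depth two, with all candidates of polynomial size, in the setting of Lemma 6 and also in the setting of Lemma 7.

*Proof.* Take an instance from Lemma 4, apply either realization, and set $k=(dM+L)n$. By (R1),
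$$(1-\eta)\,dH\le C_0\le(1+2\eta)\,dH.$$

Suppose first that the value is $1$. Let $R$ consist of the candidates that (R2) provides for the $dMn$ items of Lemma 5 and for the $Ln$ vertices of $V$. A fraction $\zeta$ of the tests can read a small factor at every $u_i$, and these tests pay at most $2\eta dH$. Every other test can read a factor at the root and pays at most $\mu dH$. Including the remaining queries,
$$C(R)\le\big((1-\zeta)\mu+3\eta\big)\,dH.$$
By (5), $R$ achieves speed-up $S$.

Suppose next that the value is at most $\delta$, and let $|R|\le\beta k\le\gamma dMn$. Form $I$ by taking, for each item-like member of $R$, one item as in (R3). Let $\kappa(\tau)$ count the rare members of $R$ that serve $\tau$, with weight $1$ for those at $r$ and weight $1/d$ for those at some $u_i$. Then
$$\mathrm E_\tau\,\kappa(\tau)\le\frac{|R|}{dLn}\le\frac{\gamma M}{L}\le\eta.$$

We claim that every plan for a test $\tau$ costs at least
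$$\big(\mu-\eta-(\mu-f_I(\tau))^+-\kappa(\tau)\big)\,dH.\tag{8}$$
If the plan reads a slow factor at $r$, it pays at least $(\mu-\eta)dH$. If it reads a rare factor at $r$, then (8) is negative. In the remaining case, for each $i$ the plan either computes the node $u_i$ or reads a factor there. It pays at least $H$ for this, unless it reads an item-like or rare factor. Its cost is therefore at least $(f_I(\tau)-\kappa(\tau))\,dH$, which is at least (8). This proves the claim.

Averaging (8) and applying Lemma 5 gives
$$C(R)\ge(1-\eta)(\mu-3\eta)\,dH.$$
By (5), $C(R)>C_0/s$. ∎

**Corollary 1.** Fix $\beta>0$ and $\alpha>\beta/(1+\beta)$. In either setting of Theorem 2, it is NP-hard to find at most $\beta k$ candidates whose benefit is at least $\alpha$ times that of the best $k$ candidates. In particular, the ratio $1/2$ that Theorem 1 gives for Problem 1 is optimal unless P = NP.

*Proof.* We may assume that $\alpha<1$. Define $S$ and $s$ by $1-1/S=\xi$ and $1-1/s=\alpha\xi$. As $\xi\to0$,
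$$\beta^*(S,s)=\frac{-(1-\alpha\xi)\ln(1-\alpha\xi)}{(1-\alpha)\xi}\longrightarrow\frac{\alpha}{1-\alpha}>\beta.$$
So Theorem 2 applies for some fixed $\xi>0$. In its first case, a solution as in the statement has benefit at least $\alpha\xi C_0$ and thus achieves speed-up $s$. Since $C(R)$ can be computed in polynomial time, such a solution distinguishes the two cases. ∎

## VI. Extensions

### A. Space budget constraints

The algorithm extends to a budget $K$ on the total size of the stored factors. Discard the candidates larger than $K$, and replace the first constraint of (4) by $\sum_t|t|\,y_t\le K$. In Lemma 3, add $\xi/|t|$ to $p_t$ and subtract $\xi/|t'|$ from $p_{t'}$. This preserves the total size and does not change the sign of the quadratic coefficient.

For any rational $\beta>0$, both guarantees of Theorem 1 then hold against every $R^*$ of total size at most $K$. The output uses space at most $\beta K$, plus one table from the final rounding. We do not prove a matching lower bound for space budgets.

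### B. Reuse by exact match only

A more conservative extension of [1] lets a factor serve only the queries that it matches. Say that $t$ covers the pair $(q,u)$ if $t$ matches $q$ and $u\in X_{u_t}$, and give this pair weight $\Pr(q)c_q(u)$. The benefit is then the total weight covered, so the greedy algorithm keeps its ratio of $1-1/e$ [18]. Theorem 2 does not apply to this variant. However, exact optimization is still intractable. The proof adapts the reduction from Clique to maximum vertex coverage in bipartite graphs [19], [20].

**Theorem 3.** If factors serve only the queries that they match, Problem 1 is NP-hard, even when the network is a star and the candidates are the intermediate factors of the workload.

*Proof.* Take a graph on $n$ vertices and a clique size $\ell$ with $4\le\ell\le n$. The network has a binary root and a child $u_v$ for each vertex $v$, and the children are eliminated first. The domain of each child consists of $0$ and the names of all queries. Let $\nu$ be its size. Every query sums out the root and binds all children. In units of $2\nu$, each child has cost $1$ and the root has total cost $\omega=n+1/\nu$.

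We give the queries weights, which are then normalized to probabilities. Put $\varepsilon=1/(n+1)$.

- Each edge has a query of weight $1$. It binds the children of its two endpoints to $0$, and all other children to its own name.
- Each vertex $v$ has $2n+2$ filler queries. Each binds $u_v$ to $0$ and all other children to its own name. Their common weight is chosen so that all queries with $u_v=0$ together have weight $\omega+\varepsilon$. This common weight lies in $(0,1/2]$.

Taken alone, the *vertex factor* that binds $u_v$ to $0$ has benefit $\omega+\varepsilon$. The root factor of an edge query, which we call an *edge factor*, has benefit $\omega$. Every other candidate has benefit at most $\omega/2\le\omega-1$. The benefit of a set is at most the sum of these values, minus one for each incident pair of a vertex factor and an edge factor in it. Equality holds when the set contains only vertex and edge factors.

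Set $k=n-\ell+\binom\ell2$, and ask for benefit at least $k\omega+(n-\ell)\varepsilon$. If there is an $\ell$-clique, its edges and the vertices outside it reach this target.

Conversely, since $n\varepsilon<1$, a set that reaches the target consists of exactly $k$ vertex and edge factors, with no incident pair. It omits some number $j\le\ell$ of the vertices, and these span all $\binom\ell2-\ell+j$ selected edges. So $\binom j2-j\ge\binom\ell2-\ell$. For $\ell\ge4$ this forces $j=\ell$, and the omitted vertices form a clique. ∎

## VII. Conclusions

We studied the extension of workload-aware materialization from summation-only factors to general factors, under a fixed elimination order and a cardinality budget. When stored tables can be reused at the cost of a scan, neither the exact algorithm nor the $1-1/e$ guarantee of [1] carries over, unless P = NP. Against an optimum of speed-up $S$, a polynomial-time algorithm can reach speed-up $s$ by multiplying the budget by $\ln s/(1-s/S)$, and no smaller constant suffices.

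The hard instances have treewidth one, but some of their domains grow with the input. It remains open whether the same threshold holds for binary variables, and what the threshold is under a space budget.
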